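# A square-root law for the neurons added to a Hebbian autoassociative memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Kropff (2007) proposed to improve a Hebbian memory of correlated patterns by adding neurons, removing neurons, or modulating the weights by popularity. We determine how far the addition of neurons can go when storage must be free of errors. The network is fully connected, with thresholds halfway between the two signal levels. Its $N$ original neurons are statistically independent, with a mildly regular distribution of popularities bounded away from 0 and 1, and there are $p\le N$ patterns. The activity of added neurons may be designed, but every weight is Hebbian.

Up to powers of $\log N$, a network with $B$ unstable bits needs $\sqrt B$ added neurons. This number also suffices, with large basins of attraction, provided it is smaller than $N$ by a suitable power of $\log N$. Removing neurons, or adding neurons private to single patterns, costs at least $\min(B,N)$ to the same accuracy. When $\log(N/H)\gg\log\log N$, the capacity with $H$ added neurons is therefore $(c+o(1))N/\log(N/H)$, with $c$ explicit.

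## 1 Introduction

In a Hebbian autoassociative network (Hopfield, 1982), each stored pattern acts as noise on the retrieval of the others. If a small fraction of errors is tolerated, the number of patterns can be proportional to the number $N$ of neurons (Newman, 1988). If every pattern must be an exact fixed point, the capacity for unbiased patterns is $N/(4\log N)$ (McEliece et al., 1987; see also Komlós and Paturi, 1988; Bovier, 1999). Optimized weights avoid the logarithm (Gardner, 1988), but they are no longer Hebbian.

Semantic representations are correlated, because some features are much more *popular* than others. Kropff and Treves (2007) adapted the Hebbian rule to this situation. Kropff (2007) gave a mean field solution for statistically independent neurons and tested three remedies for poor retrieval on a set of feature norms. One was to add five neurons per pattern, each active in that pattern alone. Another was to remove the most informative neurons. The last was to multiply each weight by a function of the presynaptic popularity. The first remedy raises the question studied here: if the activity of the added neurons is chosen as well as possible, how many are needed?

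The idea of appending designed bits to the patterns is old. Wang et al. (1990) used dummy neurons to guarantee recall in bidirectional memories. Closest to our setting, Davenport (1992) added hidden neurons to a Hebbian network in order to make the memories nearly orthogonal. Exact orthogonality is expensive. For random $\pm1$ patterns, the number of added neurons must be at least the largest eigenvalue of the off-diagonal overlap matrix, which is of order $\sqrt{Np}$. Other work recodes the patterns (Salavati et al., 2011) or uses a hidden layer with its own dynamics (Benedetti et al., 2021; Shafiei Kafraj et al., 2026). We know of no earlier lower bound that covers every choice of the added activity. Nor do we know of a construction that raises the error-free Hebbian capacity with $N^\beta$ added neurons, $\beta<1$.

We obtain both for the model of Section 2. Adding $N^\beta$ neurons, with $0<\beta<1$, multiplies the error-free capacity asymptotically by $1/(1-\beta)$, and no choice of activity does better. The same number of private neurons, or of removed neurons, multiplies it by at most $1/(1-\beta/2)<2$.

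Section 2 defines the network. Section 3 uses a signal to noise analysis to describe its unstable bits, and shows that their matrix has a small spectral norm. Section 4 derives both the lower bound and the construction from this fact, and compares them with the other remedies.

## 2 The model

There are $N$ original neurons and $p$ patterns. The activities $\xi_i^\mu\in\{0,1\}$ are independent, with $\mathbb P(\xi_i^\mu=1)=a_i$. Patterns thus resemble each other by sharing popular neurons. Write
$$\ell=\log N,\qquad s(x)=x(1-x),\qquad s_i=s(a_i),\qquad I=\max_i s_i .$$
Call neuron $i$ a *top* neuron if $s_i\ge I-1/\ell$. For a fixed constant $\kappa$ we assume
$$1/\kappa\le a_i\le 1-1/\kappa,\qquad \text{there are at least } N/\ell^{\kappa}\text{ top neurons.}\tag{1}$$
This covers finitely many popularity classes in fixed proportions. It also covers the quantiles of a power law truncated to a fixed closed interval in $(0,1)$.

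We may add $H$ neurons, whose binary activities in the $p$ patterns may depend on all the data. Every neuron, original or added, has an observed popularity $\hat a_j=p^{-1}\sum_\mu\xi_j^\mu$. The weights are
$$J_{ij}=g(\hat a_j)\sum_{\mu=1}^p\xi_i^\mu(\xi_j^\mu-\hat a_j)\quad(i\ne j),\qquad J_{ii}=0.\tag{2}$$
A neuron of constant activity has zero outgoing weights. Eq. 2 is the rule of Kropff (2007) at full connectivity, with the normalization by pattern activity replaced by a constant. The modulation $g$ is a fixed differentiable function on $(0,1)$ with
$$1/\kappa\le g\le \kappa/s,\qquad |g'|\le\kappa/s^2 .\tag{3}$$
This includes the three choices simulated in that paper, which are proportional to $1$, $s^{-1/2}$ and $s^{-1}$.

With $g_j=g(a_j)$, define
$$m=\frac1N\sum_{j=1}^N g_js_j,\qquad v=\frac1N\sum_{j=1}^N g_j^2s_j^2,\qquad c=\frac{m^2}{16\,Iv}.\tag{4}$$
Neurons are updated in parallel at zero temperature. From a state $\sigma$, neuron $i$ fires if and only if
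$$h_i(\sigma):=\sum_jJ_{ij}(\sigma_j-\hat a_j)\;>\;U_i:=mN\left(\tfrac12-\hat a_i\right).\tag{5}$$
Subtracting $\hat a_j$ amounts to shifting each neuron's threshold. A pair $(i,\mu)$ is an *unstable bit* if updating pattern $\mu$ changes neuron $i$. The network *stores* the patterns if it has no unstable bit, on original or added neurons.

We let $N\to\infty$ with
$$cN/(2\ell)\le p\le N,\tag{6}$$
and set
$$\eta=e^{-2cN/p},\qquad D=1+N\eta,\qquad B=1+N^2\eta.\tag{7}$$
As we will see, $B$ approximates the number of unstable bits of the original network. Note that $\eta\ge N^{-4}$, $D\le2\sqrt B$ and $B\le ND$. If $N\eta\ge1$, then also $ND\le 2B$.

Eqs. 1–6 are assumed in all the results below.

## 3 Signal to noise analysis of the unstable bits

### 3.1 Conventions

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $N^{-\omega(1)}$, uniformly in its indices. Polynomially many such events can be intersected, and all estimates on random quantities are meant in this sense.

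We write $Q\lesssim Q'$, or $Q=\tilde O(Q')$, for $|Q|\le\ell^{O(1)}Q'$. The exponent depends only on $\kappa$. In particular it does not depend on the constant $K$ in the theorems, which is chosen last. All our variables are bounded by a power of $N$, so truncating them at a bound valid w.o.p. changes their moments by $N^{-\omega(1)}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

A random vector $y$ is $\Gamma$-subgaussian if $\mathbb E e^{\langle w,y\rangle}\le e^{\Gamma^2\|w\|^2/2}$ for all $w$. We use the Hoeffding, Chernoff and Bernstein inequalities, their martingale forms, and the following facts (Boucheron et al., 2013; Vershynin, 2018).

- **Matrix norm.** A matrix with at most $2N$ rows and columns, each row being $O(1)$-subgaussian given the preceding ones, has norm $O(\sqrt N)$ w.o.p. This is the usual net argument.
- **Talagrand.** A convex $\Lambda$-Lipschitz function of independent variables in $[-1,1]$ is within $\tilde O(\Lambda)$ of its mean.
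- **Efron–Stein.** The variance of a function of independent variables is at most the expected sum of the squared changes caused by resampling one variable at a time.
- **Hanson–Wright.** Let $x$ have independent centered entries in $[-1,1]$. With probability at least $1-e^{-t}$, the form $x^TMx$ is within $O(\|M\|_F\sqrt{1+t}+\|M\|(1+t))$ of its mean.
- **Matrix Chernoff** (Tropp, 2012). For at most $N$ independent vectors of dimension at most $N$ with $\|w_k\|^2\lesssim\lambda$, we have $\|\sum w_kw_k^T\|\lesssim\|\sum\mathbb Ew_kw_k^T\|+\lambda$.
- **Moderate deviations** (Feller, 1943). Let $Q$ be a sum of independent centered variables bounded by $\delta$, with variance 1. If $t\ge0$ and $(1+t^3)\delta\to0$, then $\mathbb P(Q>t)$ is asymptotic to the Gaussian tail.

Let $X$ be the $N\times p$ matrix with entries $x_i^\mu=\xi_i^\mu-a_i$, rows $x_i$ and columns $x^\mu$. Let $\Pi$ be the orthogonal projection onto vectors of sum zero. Put $\hat x_i=\Pi x_i$ and $\hat g_i=g(\hat a_i)$, so that $J_{ij}=\hat g_j\langle\hat x_i,\hat x_j\rangle$. Finally set
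$$\theta=mN/2,\qquad \tau=N/\ell .$$
Here $\theta$ is the distance from the signal to the threshold, and $\tau$ will serve as a safety margin.

### 3.2 Separating signal and noise

Divide the patterns into $L=\lceil\ell^8\rceil$ groups of nearly equal size, arranged in a cycle. For a group $P$, with successor $P'$, define
$$T_{ij}=g_j\sum_{\nu\notin P\cup P'}x_i^\nu x_j^\nu\quad(i\neq j),\qquad T_{ii}=0,\qquad Z_{i\mu}=(Tx^\mu)_i\quad(\mu\in P).$$
Given $T$, the columns of $Z$ are independent and identically distributed. They do not involve the patterns of $P'$. Let $h^0_{i\mu}$ be the field on neuron $i$ in pattern $\mu$ before any neuron is added.

**Lemma 1.** *W.o.p., for every $i\le N$ and $\mu\in P$,*
$$h^0_{i\mu}-U_i=(2\xi_i^\mu-1)\theta+Z_{i\mu}+o(\tau).\tag{8}$$
*Moreover $\|T\|=O(N)$, $T_{ij}\lesssim\sqrt N$, and $\sum_jT_{ij}^2s_j=Np\,s_iv\,(1+O(1/\ell))$.*

*Proof.* We first replace the observed popularities by the $a_j$. Condition on $x_i$, with $\hat a_i-a_i\lesssim N^{-1/2}$. The differences
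$$\hat g_j\langle\hat x_i,\hat x_j\rangle\hat x_j^\mu-g_j\langle x_i,x_j\rangle x_j^\mu\qquad(j\ne i)$$
are independent. Each is $\tilde O(1)$, since $\hat a_j-a_j\lesssim N^{-1/2}$ and $\langle x_i,x_j\rangle\lesssim\sqrt N$. Exchangeability of the patterns gives
$$\mathbb E[\hat g_j\hat x_j\hat x_j^T]=\tfrac p{p-1}\,\mathbb E[g(\hat a_j)s(\hat a_j)]\,\Pi ,$$
so each difference has conditional mean $\tilde O(N^{-1/2})$. Their sum is therefore $\tilde O(\sqrt N)$.

It remains to consider $\sum_{j\ne i}\sum_\nu g_jx_i^\nu x_j^\nu x_j^\mu$. The terms with $\nu=\mu$ give $mNx_i^\mu+\tilde O(\sqrt N)$. Those with $\nu\notin P\cup P'$ give $Z_{i\mu}$. Given $x_i$ and $x^\mu$, the other terms are $O(N^2/\ell^8)$ independent bounded centered variables, whose sum is $O(N/\ell^3)$ w.o.p. This proves Eq. 8.

The bound on $\|T\|$ follows from $\|X\|=O(\sqrt N)$, and the bound on its entries from Hoeffding's inequality. Given a typical $x_i$, the $T_{ij}$ with $j\neq i$ are independent, with second moments $g_j^2s_js_ip(1+O(1/\ell))$. Hoeffding's inequality puts $\sum_jT_{ij}^2s_j$ within $\tilde O(N^{3/2})$ of its mean. ∎

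Fix such a $T$, and write $\mathbb P_T$ and $\mathbb E_T$ for conditional probability and expectation. For $t=\theta+O(\tau)$, the bound $N/p=O(\ell)$ gives
$$\frac{t^2}{2\,\mathrm{Var}_TZ_{i\mu}}=\frac I{s_i}\,\frac{2cN}p+O(1).$$
The moderate deviation estimate then yields
$$\mathbb P_T(|Z_{i\mu}|>t)=O(\eta)\ \text{ for all } i,\qquad \mathbb P_T(\pm Z_{i\mu}>t)\gtrsim\eta\ \text{ for top } i.\tag{9}$$

### 3.3 The matrix of errors

Call $(i,\mu)$ *large* if $|Z_{i\mu}|>\theta-4\tau$. By Eq. 8, every unstable bit is large. The next lemma says that the large entries have the spectral behavior of independently placed ones.

**Lemma 2.** *Each column has $\tilde O(D)$ large entries, and there are $\tilde O(B)$ in all.*

*Let $\phi$ be a $C^2$ function that vanishes on $[-\theta+3\tau,\theta-3\tau]$, with $N|\phi'|+N^2|\phi''|\lesssim1$. Let $\chi_i:\{0,1\}\to[-1,1]$. Define an $N\times p$ matrix by $F_{i\mu}=\chi_i(\xi_i^\mu)\phi(Z_{i\mu})$ for $\mu\in P$, and zero elsewhere. Then*
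$$F_{i\mu}\lesssim1,\qquad \mathbb E_TF_{i\mu}\lesssim\eta,\qquad \|F-\mathbb E_TF\|\lesssim\sqrt D.\tag{10}$$

*Proof.* Since $Z_{i\mu}\lesssim N$, the first two bounds in Eq. 10 follow from the assumptions on $\phi$ and Eq. 9.

Let $f(x^\mu)$ be the distance from $Tx^\mu$ to the cube $[-\theta+5\tau,\theta-5\tau]^N$. This function is convex and $O(N)$-Lipschitz, and $\mathbb E_Tf^2\lesssim N^3\eta$. Talagrand's inequality gives $f^2\lesssim N^2D$. The column therefore has at most $f^2/\tau^2\lesssim D$ large entries. The column counts are independent and have total mean $O(N^2\eta)$, so their sum is $\tilde O(N^2\eta+D)=\tilde O(B)$.

We now bound the covariance of a column $F^\mu$. Fix a unit vector $w$, and let $\mathcal L$ be the set of neurons that are large in this column. Resampling $x_j^\mu$ changes $Z_{i\mu}$ by $\delta_jT_{ij}=o(\tau)$, where $|\delta_j|\le1$. Entries of $F^\mu$ outside $\mathcal L$ thus remain zero. By Taylor's formula, $\langle w,F^\mu\rangle$ changes by
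$$\delta_j\sum_{i\in\mathcal L}w_i\chi_i(\xi_i^\mu)\phi'(Z_{i\mu})T_{ij}+\tilde O\Big(\frac1N\sum_{i\in\mathcal L}|w_i|\Big)+\tilde O\big(|w_j|\mathbf 1_{j\in\mathcal L}\big).$$
The last term accounts for the change in $\chi_j$.

For each of the three terms, the sum of squares over $j$ is $\tilde O(\sum_{i\in\mathcal L}w_i^2)$. For the first we use $\|T\|=O(N)$, and for the second the Cauchy–Schwarz inequality. Efron–Stein and Eq. 9 now give $\mathrm{Var}_T\langle w,F^\mu\rangle\lesssim\eta$.

The centered columns are independent and have squared norm $\tilde O(D+N\eta^2)=\tilde O(D)$. The matrix Chernoff bound gives $\|F-\mathbb E_TF\|^2\lesssim N\eta+D$. ∎

Call $(i,\mu)$ a *deep error* if $(2\xi_i^\mu-1)Z_{i\mu}<-\theta-\tau$. By Eq. 8, its field is on the wrong side of $U_i$ by at least $\tau/2$.

Take $\phi$ as in Lemma 2, with values in $[0,1]$, equal to 0 below $\theta+\tau$ and to 1 above $\theta+2\tau$. For top neurons $i$ and $\mu\in P$ put
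$$F^+_{i\mu}=\xi_i^\mu\,\phi(-Z_{i\mu}),\qquad F^-_{i\mu}=(1-\xi_i^\mu)\,\phi(Z_{i\mu}),\tag{11}$$
and set all other entries to zero. Both matrices are supported on deep errors. Since $T_{ii}=0$, the variables $\xi_i^\mu$ and $Z_{i\mu}$ are independent. Each entry in Eq. 11 therefore has conditional mean $\gtrsim\eta$.

**Lemma 3.** *There is a constant $K_1$ such that, if $B\ge\ell^{K_1}$, then w.o.p. there are $\gtrsim B$ deep errors with $\xi_i^\mu=1$. Among them are $n\gtrsim\min(B,N)$ with distinct neurons and distinct patterns.*

*Proof.* The column sums of $F^+$ are conditionally independent, nonnegative and $\tilde O(\sqrt B)$. Their total mean is $\gtrsim B$. For large $K_1$, Chernoff's inequality proves the first claim.

Now apply Lemma 2 with $\chi_i=1$ and a function $\phi$ equal to 1 outside $[-\theta,\theta]$. By Eq. 10, each row and column of this matrix has squared norm $\tilde O(D)$. Each therefore contains $\tilde O(D)$ deep errors. A greedy choice gives $n\gtrsim B/D\ge\frac12\min(B,N)$. ∎

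## 4 The cost of error-free storage

An added neuron with centered activity $u=(\xi^\mu-\hat a)_{\mu\le p}$ and gain $\gamma=g(\hat a)$ changes the $N\times p$ matrix of fields on the original neurons by
$$\gamma\,Xuu^T,\qquad\text{where}\quad\gamma\|u\|^2=p\,g(\hat a)s(\hat a)=O(N).\tag{12}$$
We first bound what such terms can repair, and then show how to attain the bound.

### 4.1 Adding arbitrary neurons

**Theorem 1.** *There is $K=K(\kappa)$ such that the following hold w.o.p.*

*(a) The number $\mathcal E$ of unstable bits of the original network satisfies $B/\ell^K\le1+\mathcal E\le B\ell^K$.*

*(b) Every choice of $H$ added neurons with which the network stores the patterns satisfies*
$$1+H\ \ge\ \sqrt B/\ell^K .$$

*(c) If $B\ge N\ell^K$, then (b) remains true when each neuron may have an arbitrary threshold, chosen after seeing the patterns.*

In its range, part (c) covers the dynamics of Kropff (2007), which has uncentered inputs and a common threshold.

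*Proof.* The upper bound in (a) follows from Lemma 2, summed over the $L$ groups. The lower bounds are trivial for large $K$ if $B<\ell^{K_1}$, so assume otherwise. Lemma 3 then completes (a). Let $K_2$ be a large constant.

*Case 1: $N\eta\ge\ell^{K_2}$.* By Chernoff's inequality, every top row of $F^+$ and of $F^-$ has sum $\gtrsim D$. Rescale these rows to have sum 1, and let $W$ be the rescaled $F^+$ minus the rescaled $F^-$.

Let $\Pi_P$ project onto the vectors supported on $P$ with sum zero. Then $W=W\Pi_P$. Also $(\mathbb E_TF^\pm)\Pi_P=0$, because the columns in $P$ have equal means. Lemma 2 gives
$$\|W\|\lesssim D^{-1}\big(\|F^+\Pi_P\|+\|F^-\Pi_P\|\big)\lesssim D^{-1/2}.$$

For a top neuron, $\sum_\mu W_{i\mu}h_{i\mu}$ is an average of fields where it should fire, minus an average of fields where it should be silent. In the original network this difference is at most $-\tau$. After a successful addition it is positive, whatever the threshold. Summing over the top neurons and using Eq. 12,
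$$N^2\lesssim\sum_{\text{added}}\gamma\,\langle Wu,Xu\rangle\le H\cdot O(N)\,\|W\|\,\|X\|\lesssim HN^{3/2}D^{-1/2}.$$
Hence $H\gtrsim\sqrt{ND}\ge\sqrt B$. This proves (b) in this case, and also (c).

*Case 2: $N\eta<\ell^{K_2}$.* Lemma 3 provides $n\gtrsim B$ deep errors $(i_k,\mu_k)$ with distinct neurons and patterns. The sum of their fields must rise by at least $n\tau/2$.

Hoeffding's inequality and a union bound give, simultaneously for all sets $E$ of neurons and $S$ of patterns,
$$\sum_{i\in E}\sum_{\nu\in S}x_i^\nu\lesssim\sqrt{|E||S|(|E|+|S|)}.$$
Consider a nonconstant added neuron. Up to a sign, which does not affect Eq. 12, we have $u=\mathbf 1_S-(t/p)\mathbf 1$ with $t=|S|\le p/2$. By Eq. 3, $\gamma=O(p/t)$. The last display implies $\sum_{i\in E}(Xu)_i\lesssim\sqrt{|E|t(|E|+t)}$.

The neuron changes the sum of the $n$ fields by
$$\gamma\sum_{k:\,\mu_k\in S}(Xu)_{i_k}-\gamma\,\frac tp\sum_{k=1}^n(Xu)_{i_k}.$$
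The first sum has at most $\min(n,t)$ terms, and $n,t\le p$. Both parts are therefore $\tilde O(\gamma t\sqrt n)=\tilde O(N\sqrt n)$. It follows that $n\tau\lesssim HN\sqrt n$, so $H\gtrsim\sqrt B$. ∎

### 4.2 Adding designed uninformative neurons

**Theorem 2.** *There is $K=K(\kappa)\ge10$ with the following property. Let $H$ be an integer with*
$$\ell^K\sqrt B\le H\le N/\ell^K .$$
*A randomized polynomial-time procedure, given the patterns and the $a_i$, chooses the activity of $H$ added neurons so that w.o.p. the network stores all the patterns. Moreover, every state within Hamming distance $N/\ell^9$ of an extended pattern reaches that pattern in $O(\log N)$ updates.*

Since $H$ is much smaller than this radius, a cue need not specify the added neurons.

The idea is to repair the patterns of $P$ by means of those of $P'$. An added neuron fires at random in $P$. Its firing probability in $P'$ is then tilted slightly, so that on average the Hebbian rule writes the required corrections into its weights. Each neuron works on all the errors of $P$ at once.

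*Proof.* Put
$$\rho=H/N+\sqrt B/H\le2\ell^{-K}.$$
Each of $H$, $\sqrt{ND}$ and $ND/H$ is $O(N\sqrt\rho)$. For large $K$, any quantity that is $\tilde O(N\sqrt\rho)$ is $o(\tau)$.

**The desired correction.** Fix a group $P$. Take $\phi(t)=-\omega(t)t/N$, where $\omega$ is a smooth cutoff with values in $[0,1]$, equal to 0 for $|t|\le\theta-3\tau$ and to 1 for $|t|\ge\theta-2\tau$. Let $F$ be the matrix of Lemma 2 with $\chi_i=1$, and set
$$R=NF\Pi_P .$$
By Eq. 10, the row averages of $F$ over $P$ are $\tilde O(\sqrt{D/N})$. Since $|t+N\phi(t)|\le\theta-2\tau$ for all $t$,
$$|Z_{i\mu}+R_{i\mu}|\le\theta-2\tau+o(\tau)\qquad(\mu\in P).\tag{13}$$

We also have
$$\|R\|\lesssim N\sqrt D,\qquad \|R^Tw\|\lesssim N\sqrt B\,\|w\|_\infty\quad\text{simultaneously for all }w.\tag{14}$$
The first bound is Lemma 2. If $N\eta\ge1$, it implies the second, because $ND\le2B$. Otherwise $F$ has $\tilde O(1)$ nonzero entries per column and $\tilde O(B)$ in total. Then $\|F^Tw\|\lesssim\sqrt B\|w\|_\infty$, which again gives the second bound.

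**Routing the correction through $P'$.** Let $q=|P'|\gtrsim N$ and $\Sigma=\mathrm{diag}(s_i)$. Let $X'$ be $X$ with the columns outside $P'$ set to zero. Define
$$A=q^{-1}X'^{\,T}\Sigma^{-1}R .$$
This $p\times p$ matrix has its nonzero rows $A_\nu$ in $P'$ and its nonzero columns in $P$. Eq. 14 gives
$$\|A\|\lesssim\sqrt{ND},\qquad \|A_\nu\|\lesssim\sqrt B.\tag{15}$$
We claim that, entry by entry,
$$XA-R\lesssim\sqrt{ND},\qquad XA^T\lesssim\sqrt{ND},\qquad XAA^T\lesssim ND.\tag{16}$$
All three estimates use the independence of $R$ and $X'$.

First, $(XA)_{i\mu}$ is the average over $\nu\in P'$ of $x_i^\nu\langle x^\nu,\Sigma^{-1}R^\mu\rangle$, where $R^\mu$ is column $\mu$ of $R$. Given $R$, these terms are independent, have mean $R_{i\mu}$, and are $\tilde O(\|R\|)$. The deviation is $\tilde O(\|R\|/\sqrt q)$.

Second, for $\nu\in P'$ we have $(XA^T)_{i\nu}=q^{-1}\langle x^\nu,\Sigma^{-1}Rx_i\rangle$. The vector $Rx_i$ uses only the entries of $x_i$ in $P$, so it is independent of $x^\nu$. The entry is $\tilde O(\|R\|\sqrt N/q)$.

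Third, for $\nu\in P'$,
$$(XAA^T)_{i\nu}=x_i^\nu\|A_\nu\|^2+q^{-1}\langle x^\nu,\Sigma^{-1}Rw\rangle,\qquad w=\sum_{\nu'\ne\nu}x_i^{\nu'}A_{\nu'} .$$
Here $Rw$ is independent of $x^\nu$, and $\|w\|\le\sqrt N\|A\|\lesssim N\sqrt D$. The entry is $\tilde O(B+ND)=\tilde O(ND)$. This proves Eq. 16.

**The added neurons.** Divide the $H$ neurons into $L$ nearly equal batches, one per group. If the batch of $P$ has $n_P$ neurons, put
$$b=\ell^{-2},\qquad \epsilon=\frac1{n_P\,g(b)s(b)}\lesssim\frac1H .$$
Generate each neuron of the batch independently, in two steps.

1. In each pattern of $P$, let it fire independently with probability $b$. Let $z$ be its activity minus $b$ on $P$, and zero elsewhere.
2. Given $z$, let it fire independently in each pattern $\nu\notin P$ with probability $b+\epsilon(Az)_\nu$, clipped to $[0,2b]$. Let $\zeta$ be its activity minus this probability outside $P$, and zero on $P$.

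Define $y^0=z+\zeta$ and $y=y^0+\epsilon Az$. We condition on a matrix $X$ for which the estimates on $X$ in this proof hold. By Eq. 15, $\epsilon(Az)_\nu\lesssim\rho$. So w.o.p. no clipping occurs, and the activity vector of the neuron is $b\mathbf 1+y$.

The coordinates of $y^0$, with those in $P$ listed first, are bounded martingale differences of conditional variance at most $2b$. Thus $y^0$ is $O(1)$-subgaussian. By Eq. 15, each coordinate of $y$ is $O(1)$-subgaussian, and the vector $y$ is $\tilde O(\Gamma)$-subgaussian, where
$$\Gamma=1+\sqrt{ND}/H,\qquad H\Gamma^2=O(N\rho).\tag{17}$$
Since $\mathbb E[\zeta\mid z]=0$, there is a diagonal matrix $\Delta$ with entries in $[0,2b]$ such that
$$\mathbb E\,yy^T=\Delta+s(b)\,\epsilon\,\big(A+A^T+\epsilon AA^T\big).\tag{18}$$

Let $Y=Y^0+Y^1$ be the $H\times p$ matrix with rows $y_k=y_k^0+\epsilon Az_k$, where $\epsilon$ and $A$ are those of the batch of neuron $k$. The rows of $Y^1$ are independent, with squared norm $\tilde O(N\rho^2)$ and covariance of norm $\tilde O(ND/H^2)$. The matrix Chernoff bound, together with $\|Y^0\|=O(\sqrt N)$, gives
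$$\|Y^1\|\lesssim\sqrt{N\rho},\qquad \|Y\|=O(\sqrt N).\tag{19}$$

**Stability of the original neurons.** With $\hat y_k=\Pi y_k$, the added field on $(i,\mu)$ is $\sum_k\hat g_k\langle x_i,\hat y_k\rangle\hat y_k^\mu$. We have
$$\hat a_k-b\lesssim\Gamma/\sqrt N,\qquad\langle x_i,y_k\rangle\lesssim\Gamma\sqrt N,\qquad\langle x_i,\mathbf 1\rangle\lesssim\sqrt N .$$
In particular $\hat a_k=(1+o(1))b$. By Eq. 3, replacing each term by $g(b)\langle x_i,y_k\rangle y_k^\mu$ costs $\tilde O(\Gamma^2)$. The total cost is $\tilde O(N\rho)$.

The new terms are independent. Each is a product of subgaussian variables, and so is subexponential with scale $\tilde O(\Gamma\sqrt N)$. By Bernstein's inequality their sum is within $\tilde O(\Gamma\sqrt{NH})=\tilde O(N\sqrt\rho)$ of its mean.

By Eqs. 16 and 18, one batch contributes to this mean
$$\big[n_Pg(b)X\Delta+XA+XA^T+\epsilon XAA^T\big]_{i\mu}=R_{i\mu}+\tilde O\big(H+\sqrt{ND}+ND/H\big).$$
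There are $\tilde O(1)$ batches, and $R_{i\mu}$ vanishes except for the group containing $\mu$. The added field is therefore $R_{i\mu}+o(\tau)$ for that group. Eqs. 8 and 13 show that every original neuron is correct in every pattern, with margin at least $\tau$.

**Stability of the added neurons.** The field from the original neurons on added neuron $k$ in pattern $\mu$ is $(Gy_k)_\mu$, where $G=\sum_{j\le N}\hat g_j\hat x_j\hat x_j^T$. Let $w$ be row $\mu$ of $G$ with its diagonal entry set to zero. Then
$$(Gy_k)_\mu=G_{\mu\mu}y_k^\mu+\langle w,y_k^0\rangle+\epsilon\langle A^Tw,z_k\rangle .$$
Removing the hats changes each entry of $G$ by $\tilde O(\sqrt N)$. Hence $G_{\mu\mu}=mN+\tilde O(\sqrt N)$ and $\|w\|_\infty\lesssim\sqrt N$. Also $\|w\|\le\|G\|=O(N)$.

The second term has total conditional variance $O(bN^2)$. By Bernstein's inequality it is $O(N\ell^{-1/3})$ w.o.p. This is the reason for giving the added neurons a low popularity.

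For the third term, note that $\|X'w\|_\infty\lesssim N$. Indeed, deleting neuron $i$ from $G$ changes each entry of $w$ by $O(1)$ and makes $w$ independent of $x_i$, so Hoeffding's inequality bounds coordinate $i$. Eq. 14 now gives
$$\|A^Tw\|=q^{-1}\|R^T\Sigma^{-1}X'w\|\lesssim N\sqrt B .$$
The third term is thus $\tilde O(N\rho)$.

The field from the other added neurons is $\langle y_k,w'\rangle$, with $w'=\sum_{k'\ne k}\hat g_{k'}\hat y_{k'}^\mu\hat y_{k'}$. This vector is independent of $y_k$, and $\|w'\|\lesssim\sqrt{NH}$ by Eq. 19. The contribution is $\tilde O(\Gamma\sqrt{NH})=o(N)$.

The total field is $mN(\xi_k^\mu-b)+o(N)$. Each added neuron is therefore correct with margin $\theta-o(N)>\tau$, and all the patterns are stored.

**Basins of attraction.** We use a contraction argument in the manner of Komlós and Paturi (1988). We claim that, for $r\le N/\ell^9$, every submatrix of $J$ with at most $r$ rows and $r$ columns has norm at most $\tau/2$.

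We no longer condition on $X$. Let $V$ consist of the rows of $X$ followed by those of $Y^0$. Each row is $O(1)$-subgaussian given the preceding ones, so $\|V\|=O(\sqrt N)$ w.o.p. For fixed unit vectors $e,e'$, the sum
$$\sum_je'_j\Big\langle V_j,\sum_{i<j}e_iV_i\Big\rangle$$
is a martingale in $j$. Stop it if the rows already revealed violate the bound on $\|V\|$. Its increments are then conditionally $O(|e'_j|\sqrt N)$-subgaussian. The stopped sum exceeds $\ell\sqrt{Nr}$ in absolute value with probability $e^{-\Omega(r\ell^2)}$.

The same holds with $e$ and $e'$ exchanged. Take a union bound over the at most $(2N)^{2r}$ pairs of supports, and over a $\frac14$-net of size $9^r$ on each support. All $r\times r$ submatrices of the off-diagonal part of $VV^T$ then have norm $O(\ell\sqrt{Nr})$.

Passing to $V\Pi V^T$ subtracts $p^{-1}(V\mathbf 1)(V\mathbf 1)^T$, whose entries are $O(\ell^2)$. Restoring $Y^1$ changes the matrix, and hence its off-diagonal part, by $\tilde O(N\sqrt\rho)$ in norm, by Eq. 19. All gains are $O(\ell^2)$. The submatrices of $J$ therefore have norm
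$$O(\ell^2)\big(\ell\sqrt{Nr}+r\ell^2+\tilde O(N\sqrt\rho)\big)=o(\tau),$$
which proves the claim.

Suppose that a state has $r$ errors, $1\le r\le N/\ell^9$, and that the next state has $r'$. Each of the latter errors requires a change of at least $\tau$ in a field. Applying the claim to $\min(r,r')$ of them gives
$$\tau\sqrt{\min(r,r')}\le\tfrac12\tau\sqrt r .$$
Thus $r'\le r/4$, and the pattern is reached in $O(\log N)$ updates. ∎

### 4.3 Private neurons and removed neurons

Call an added neuron *private* if it fires in exactly one pattern.

**Theorem 3.** *There is $K=K(\kappa)$ such that the following holds w.o.p. Suppose that the network stores the patterns after adding any $r$ private neurons, or that it stores their restrictions after removing any $r$ original neurons. Then*
$$1+r\ \ge\ \min(B,N)/\ell^K .$$

*Proof.* We may assume $B\ge\ell^{K_1}$. Take the $n$ deep errors of Lemma 3. They rule out $r=0$, and there is nothing to prove if $r>n/2$. So let $1\le r\le n/2$.

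For private neurons, some of the $n$ patterns receives none. By Eq. 12 and $\gamma=O(p)$, each private neuron changes the fields in such a pattern by $O(1)$. Repairing its error requires $r\gtrsim N$.

For removal, choose $r$ of the errors $(i_k,\mu_k)$ whose neurons survive. Let $M=\sum_ke_{\mu_k}\hat x_{i_k}^T$, where the $e_\mu$ are coordinate vectors. A removed neuron $j$ had contributed $\hat g_j\,x_j^T\Pi Mx_j$ to the sum of these $r$ fields.

We bound the total contribution uniformly over the at most $N^{3r}$ choices of pairs and of removed set. Fix a choice and condition on the rows $i_k$, on the event that $\|M\|=O(\sqrt N)$. This event holds for all choices when $\|X\|=O(\sqrt N)$. We have $\|M\|_F\le\sqrt{rN}$. The quadratic forms are independent, with means $s_j\operatorname{tr}M=O(r)$.

By Hanson–Wright, their absolute values are stochastically dominated by
$$O\big(r+\sqrt{rN(1+t_j)}+\sqrt N(1+t_j)\big),$$
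where the $t_j$ are independent standard exponential variables. The probability that $\sum_jt_j>r\ell^2$ is at most $2^re^{-r\ell^2/2}$, which is small enough for the union bound.

Since $\hat g_j=O(1)$, the sum of the $r$ fields changes by $\tilde O(r\sqrt{rN})$. Recomputing the thresholds from the surviving neurons would add only $O(r^2)$. Repair requires a change of at least $r\tau/2$, so again $r\gtrsim N$. ∎

### 4.4 Storage capacity and popularity-modulated weights

**Corollary.** *Let $H\ge1$ satisfy $\log(N/H)/\log\log N\to\infty$, and put*
$$p_*(H)=\frac{cN}{\log(N/H)} .$$
*Fix $\delta\in(0,1)$ and let $p$ satisfy Eq. 6. With probability tending to one, storage with at most $H$ added neurons is possible if $p\le(1-\delta)p_*(H)$, and impossible if $p\ge(1+\delta)p_*(H)$.*

*Proof.* In the second case $\sqrt B\ge H(N/H)^{\delta/(1+\delta)}$. This exceeds $H$ by more than any power of $\ell$, and Theorem 1 applies.

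In the first case $N\sqrt\eta\le H(H/N)^\delta$. If $H\ge2\ell^K$, Theorem 2 applies. Otherwise $N^2\eta\to0$. By Eqs. 8 and 9, the original network then has no unstable bit with probability tending to one. ∎

By Theorem 1(a) and the last step of this proof, the unmodified network has capacity $cN/\log N$. With a budget of $N^\beta$ neurons, $0<\beta<1$, the leading terms compare as follows.

| Modification | Error-free capacity, in units of $cN/\log N$ |
|---|---|
| Adding private neurons | at most $1/(1-\beta/2)$ |
| Removing neurons | at most $1/(1-\beta/2)$ |
| Adding the best possible neurons | exactly $1/(1-\beta)$ |

The modulation enters only through $c$. The Cauchy–Schwarz inequality gives $m^2\le v$, and so
$$c\le\frac1{16I},$$
with equality exactly when $g(a_j)s_j$ does not depend on $j$. Among the functions allowed by Eq. 3, the choice $g(x)\propto1/[x(1-x)]$ tried by Kropff (2007) is therefore optimal. For unbiased patterns $c=1/4$, and we recover the constant of McEliece et al. (1987).

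## 5 Discussion

In the model studied here, $H$ added neurons can repair about $H^2$ unstable bits and no more, up to powers of $\log N$ and for $H\le N/\ell^K$. Neurons of low popularity attain this limit, which supports the proposal of Kropff (2007). They have to be shared among patterns, however, since private neurons lose the square.

Our results concern exact storage, independent neurons and fixed sparseness. They make no numerical prediction for the feature norms, where most features occur in very few concepts and retrieval is judged by overlap. The weights are Hebbian, but the added activity is computed from the whole set of patterns, and we do not propose a biological mechanism for choosing it.

With $o(N)$ added neurons, Theorem 2 reaches $p$ of order $N/\log\log N$. The lower bound continues to hold up to $p=N$, but we have not proved a construction for these higher loads. It remains open whether, for every fixed $\varepsilon>0$, adding $\varepsilon N$ neurons allows the Hebbian rule to store a number of patterns proportional to $N$ without error.
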